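\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title{Sharp accuracy of dictionary updates from random block measurements near the uniqueness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately a dictionary of $p$ atoms can be updated when each of $N$ image blocks of size $n$ is seen only through its own $m$ Gaussian measurements. Aghagolzadeh and Radha bounded the distance from this update to the ideal one, which uses the complete image and the same codes, assuming a lower bound on a random Hessian. We replace their bound by a bias--variance formula valid for every image. For codes of equal leverage, and on an event of high probability, the expected excess misfit is $(1+o(1))(n+1)p/(mN-np)$ times the ideal misfit as soon as $mN/p-n\gg\log^2(mN)$. Uniqueness alone requires $mN/p\ge n$, so polylogarithmically many extra measurements per atom suffice. When $m+\log N\ll n$, no estimator improves the leading constant. After reweighting the blocks, arbitrary codes are covered to within the same distance of their own uniqueness threshold.
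\end{abstract}

\begin{IEEEkeywords}
Blind compressed sensing, dictionary learning, block-diagonal measurements, random matrices.
\end{IEEEkeywords}

\section{Introduction}

Compressed sensing recovers a signal from few linear measurements when a dictionary that sparsifies it is known. In Blind Compressed Sensing (BCS) \cite{GE}, the dictionary has to be learned from the measurements as well. Aghagolzadeh and Radha \cite{AR} proposed to measure each image block with an independent Gaussian matrix and to learn a dictionary without structural constraints. Their analysis concerns the dictionary update for fixed codes. Their main theorem bounds the distance between this update $\hat D$ and the ideal update $D^*$ computed from the complete image. That theorem, and the tools developed since, leave two questions open.

\begin{itemize}
\item {\bf The size of the error:} The known results for block measurements are upper bounds with unspecified parameters or constants. They do not give the error for a given image, or the dictionary around which $\hat D$ fluctuates.
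\item {\bf The number of measurements:} Each atom has $n$ unknown entries. The known accuracy bounds need a sufficiently large multiple of $n$ measurements per atom. Sharp matrix concentration controls the Hessian when the excess over $n$ is larger than about $n^{3/4}$.
\end{itemize}

We answer both questions with an excess of order $\log^2(mN)$. Theorem~\ref{thm:acc}, our main result, gives the bias and variance of $\hat D$ for every image. Let $X$ and $A$ hold the blocks and their codes as columns. If the codes have equal leverage, the theorem reads
\begin{equation}\label{eq:intro}
\E\big[\|(\hat D-D^*)A\|_F^2\,\big|\,\cE\big]
=\Big(1\pm\frac{C\log(mN)}{\sqrt{mN/p-n}}\Big)\frac{(n+1)p}{mN-np}\,\|X-D^*A\|_F^2 ,
\end{equation}
where $\cE$ is an event of high probability that does not depend on $X$. For large $n$ this is also the error of a dense Gaussian sensing matrix with $mN$ rows. No sparsity or even spread of the residual is assumed, and $m=1$ is allowed. As in \cite{AR}, we treat one update with codes that do not depend on the sensing matrices used in it.

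Section~\ref{sec:prior} states the problem and compares earlier results. Section~\ref{sec:math} proves uniqueness, accuracy and optimality. Section~\ref{sec:alg} gives a weighted update for uneven codes, and Section~\ref{sec:end} lists what remains open.

\subsection{Notation}
We put $M=mN$ and fix any $L\ge\log(3M)$. The letter $C$ denotes absolute constants that may change from line to line, and $C_0$ is a sufficiently large absolute constant. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|D\|_\Omega^2=\Tr(D\Omega D^T)$. For symmetric matrices, $Y=(1\pm\theta)Y'$ means $(1-\theta)Y'\preceq Y\preceq(1+\theta)Y'$. For scalars, $a=b\pm c$ means $|a-b|\le c$. We write $\E[Y;\cA]$ for $\E[Y1_{\cA}]$.

\section{Problem Statement and Prior Art}\label{sec:prior}

\subsection{The dictionary update}
The blocks $X=[x_1\cdots x_N]\in\R^{n\times N}$ and codes $A=[\alpha_1\cdots\alpha_N]\in\R^{p\times N}$ are deterministic, and $A$ has rank $p$. We observe $y_j=\Phi_jx_j$.

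\begin{definition}[BIG measurement \cite{AR}]
In the Block-based Independent Gaussian (BIG) scheme, all entries of $\Phi_1,\dots,\Phi_N\in\R^{m\times n}$ are independent $\mathcal N(0,1/m)$ variables.
\end{definition}

The dictionaries $D^*$ and $\hat D$ minimize, respectively,
\[
\psi(D)=\sum_j\Big(\tfrac12\|x_j-D\alpha_j\|^2+\lambda\|\alpha_j\|_1\Big),\qquad
\hat\psi(D)=\sum_j\Big(\tfrac12\|y_j-\Phi_jD\alpha_j\|^2+\lambda\|\alpha_j\|_1\Big),
\]
where $\lambda\ge0$. The Hessians are $\bar Q=AA^T\otimes I_n$ and $Q=\sum_j\alpha_j\alpha_j^T\otimes\Phi_j^T\Phi_j$. Define
\[
R=X-D^*A,\qquad \ell=\max_j\alpha_j^T(AA^T)^{-1}\alpha_j,\qquad \tau=n\ell/m .
\]
The largest leverage $\ell$ is at least $p/N$. We call the codes \emph{balanced} if $\ell=p/N$. In that case $m/\ell$ is the number of measurements per atom.

\subsection{Existing guarantees}
Theorem 3 of \cite{AR} derives uniqueness of $\hat D$ from the matrix Chernoff inequality. Its proof takes $\|\Phi_j\|^2$ to be near one. With the correct order $1+n/m$, that argument needs $m/\ell$ of order at least $n\log(np)$. Theorem 7 of \cite{AR} assumes $\lambda_{\min}(Q)\ge\mu_1$ and states
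\begin{equation}\label{eq:old}
\E\|\hat D-D^*\|_F^2\le 2\epsilon_0\,\psi(D^*)/\mu_1 .
\end{equation}
Here $\epsilon_0$ is the relative deviation of $\hat\psi$ from $\psi$ at a fixed dictionary. The proof also uses this deviation at the random point $\hat D$, so it does not capture the dependence on $np$. The sequel \cite{AR2} studies a different question, the exact recovery of sparse data.

The update is a least-squares problem with a block-diagonal sketch. Srinivasa, Davenport and Romberg \cite[Theorem 2]{SDR} give an accuracy bound for such sketches. Here it yields relative excess misfit $\delta$ with constant probability from $Cnp/\delta$ measurements, provided that both the codes and the residual are spread evenly over the blocks. For a dense Gaussian sketch, the expected relative excess is exactly $np/(M-np-1)$; see \cite{BP,EW}. That formula rests on a rotation invariance which the BIG scheme lacks.

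The inequalities of Bandeira, Boedihardjo and van Handel \cite{BBH} (see also \cite{BKNPW}) locate the singular values of the normalized design to within about $(\ell/m)^{1/4}L^{3/4}$. For balanced codes the predicted lower edge is $1-\sqrt\tau$, so this controls $Q^{-1}$ when $m/\ell-n\gg(nL)^{3/4}$. Even an additive error at the Gaussian concentration scale $\sqrt{\ell/m}$ would require $m/\ell-n\gtrsim\sqrt n$.

Equation \eqref{eq:S} below is the unregularized form of the known deterministic equivalent for independent rows with different covariances \cite{WCDS,LC}. Those works keep the spectral parameter away from the spectrum, whereas here the relative gap can be as small as $L^4/n^2$. In addition, our regression noise is built from the same random variables as the design. Our proof moves a deterministic parameter so that a resolvent becomes nearly a martingale. This idea appears in \cite{SW} for Wigner matrices and in \cite{CM} for regression with identically distributed rows. We apply it to the pixels instead of the rows, and move one weight per measurement.

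\section{Mathematical Analysis}\label{sec:math}

Number the scalar measurements $i=1,\dots,M$. Let $j(i)$ be the block seen by measurement $i$, let $a_i=\alpha_{j(i)}$, and let $\phi_i^T/\sqrt m$ be the corresponding row of $\Phi_{j(i)}$. Then
\[
W:=mQ=\sum_ia_ia_i^T\otimes\phi_i\phi_i^T .
\]
The \emph{strength} of the codes is
\[
\gamma=\min_{\mathcal V}\frac{\#\{i:a_i\notin\mathcal V\}}{p-\dim\mathcal V},
\]
where $\mathcal V$ runs over the proper subspaces of $\R^p$. For $0<\nu<\gamma$, let $S(\nu)\succ0$ solve
\begin{equation}\label{eq:S}
S^{-1}=\sum_i\frac{a_ia_i^T}{1+\nu\,a_i^TSa_i}.
\end{equation}
When $n<\gamma$, we put
\[
S=S(n),\quad t_i=a_i^TSa_i,\quad \pi_i=\frac1{1+nt_i},\quad \kappa=\frac1{\max_it_i},\quad \epsilon=\frac L{\sqrt\kappa}.
\]
We call $\kappa$ the \emph{margin}. Since $p=\sum_i\pi_it_i\le M/(n+\kappa)$, we have $(n+\kappa)p\le M$, and in particular $\epsilon^2\ge1/M$. Equation \eqref{eq:S} also defines an M-estimator of scatter, and the existence statement in the next lemma is due to Kent and Tyler \cite{KT}.

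\begin{lemma}\label{lem:S}
For $0<\nu<\gamma$, equation \eqref{eq:S} has exactly one positive definite solution. Moreover $\gamma\ge m/\ell$, and if $\tau<1$ then
\[
S\preceq\frac{(AA^T)^{-1}}{m(1-\tau)},\qquad \kappa\ge\frac m\ell-n,\qquad \pi_i\ge1-\tau .
\]
These three bounds are equalities for balanced codes.
\end{lemma}

\begin{proof}
The solutions are the critical points of $\sum_i\log(1+\nu a_i^TSa_i)-\nu\log\det S$. Take a sequence of matrices that leaves every compact subset of the positive definite cone, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Pass to a subsequence whose eigenvectors converge to $v_1,\dots,v_p$. For each $s$, at least $\gamma s$ of the $a_i$ are not orthogonal to the span of $v_1,\dots,v_s$, and for these $a_i^TSa_i/\lambda_s$ stays bounded below. By summation by parts, the function is at least
\[
\gamma\sum_s\max(\log\lambda_s,0)-\nu\sum_s\log\lambda_s-O(1),
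\]
which tends to infinity. Hence a minimizer exists.

Let $\Psi(S)$ be the inverse of the right side of \eqref{eq:S}. This map is monotone, and $\Psi(cS)\prec c\Psi(S)$ for $c>1$. Consequently
\begin{equation}\label{eq:comp}
S_1\preceq\Psi(S_1)\ \text{ and }\ \Psi(S_2)\preceq S_2\quad\Longrightarrow\quad S_1\preceq S_2 .
\end{equation}
Indeed, if the least $c$ with $S_1\preceq cS_2$ exceeded one, then $S_1\preceq\Psi(cS_2)\prec cS_2$, a contradiction. This proves uniqueness.

In coordinates where $\sum_ia_ia_i^T=I$ we have $\|a_i\|^2\le\ell/m$, and taking the trace on $\mathcal V^\perp$ gives $\gamma\ge m/\ell$. Finally, $S_2=(AA^T)^{-1}/(m(1-\tau))$ satisfies $1+na_i^TS_2a_i\le1/(1-\tau)$. Thus $\Psi(S_2)\preceq S_2$ for $\nu=n$, with equality for balanced codes. Apply \eqref{eq:comp}.
\end{proof}

\subsection{Uniqueness}
The exact threshold follows from matroid theory, by an argument familiar in rigidity theory \cite{Wh}.

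\begin{lemma}\label{lem:thr}
In the BIG scheme, $Q$ is always singular if $\gamma<n$, and almost surely invertible if $\gamma\ge n$.
\end{lemma}

\begin{proof}
The dictionaries that vanish on $\mathcal V$ form a space of dimension $n(p-\dim\mathcal V)$, and only measurements with $a_i\notin\mathcal V$ constrain them. This proves the first claim. By Edmonds' theorem \cite{Ed}, a family of vectors spanning $\R^p$ contains $n$ disjoint bases exactly when $\gamma\ge n$. Choosing $\phi_i=e_k$ on the $k$th basis makes $W$ invertible, so $\det W$ is a nonzero polynomial in the $\phi_i$.
\end{proof}

Lemma~\ref{lem:thr} says nothing about the size of $Q^{-1}$. To determine it we use two known inequalities.

\begin{lemma}\label{lem:tools}
(a) {\normalfont\cite[Theorem 3.2]{HT}} If $Y$ is a symmetric matrix whose entries are polynomials in a standard Gaussian vector, then for every integer $q\ge1$,
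\[
\big(\E\Tr(Y-\E Y)^{2q}\big)^{1/2q}\le\sqrt{2q-1}\,\Big(\E\Tr\Big(\sum_i(\partial_iY)^2\Big)^q\Big)^{1/2q}.
\]
(b) {\normalfont\cite[Theorem 7.1]{Tr}} Symmetric $p\times p$ martingale differences with deterministic bounds $\|Y_l\|\le c_l$ satisfy $\mathbb P\{\|\sum_lY_l\|\ge t\}\le2p\exp(-t^2/(8\sum_lc_l^2))$.
\end{lemma}

In the next lemma, and in all proofs up to that of Theorem~\ref{thm:acc}, we replace $a_i$ by $S^{1/2}a_i$ and $D$ by $DS^{-1/2}$. Then $S=I$ and $t_i=\|a_i\|^2$. Put $T=\diag(t_i)$ and, for $M\times M$ matrices $P$,
\[
\cD(P)=\sum_iP_{ii}\,a_ia_i^T .
\]
The map $\cD$ preserves the semidefinite order, and $\cD(\diag(\pi_i))=I$. The following lemma describes the effect of one pixel.

\begin{lemma}\label{lem:step}
Let $P\succeq0$ be deterministic, with $U:=PTP\preceq P/h$ and $\beta:=\|\cD(P)-I\|\le1/4$, where $C_0L\le h\le M$. Let $Z$ have rows $g_ia_i^T$, where the $g_i$ are independent standard Gaussians or independent uniform signs. Put $H=Z^TPZ$ and $\eta=C\sqrt{L/h}$. There is an event $\cG$ of probability at least $1-e^{-40L}$ on which $\|H-I\|\le\beta+\eta\le1/2$. The matrix $\Pi$, defined as $PZH^{-1}Z^TP$ on $\cG$ and as $U$ elsewhere, satisfies
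\begin{align}
\|\cD(\Pi-U)\|&\le C(\beta+\eta)/h,\label{eq:fluct}\\
\E\Pi&=(1\pm\theta)U,\qquad \theta=\beta+4\beta^2+CL/h.\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Write $a_i=\sqrt{t_i}\,\hat a_i$ with unit vectors $\hat a_i$, and let $O=T^{1/2}PT^{1/2}$. Since $O^2\preceq O/h$, we have $\|O\|\le1/h$. Put $z_i=Z^TPe_i$ and
\[
J=\cD(PZZ^TP)=\sum_i\|z_i\|^2a_ia_i^T .
\]
Then $\E H=\cD(P)$ and $\E J=\cD(U)\preceq\cD(P)/h$.

Consider Gaussian $g_i$ first. From $\partial_iH=a_iz_i^T+z_ia_i^T$ we get
\[
\sum_i(\partial_iH)^2\preceq2(Z^TUZ+J)\preceq\frac2h(H+hJ).
\]
For $v\in\R^p$ we have $(\partial_lJ)v=2\big[\sum_iO_{il}(a_i^Tv)\hat a_iz_i^T\big]\hat a_l$. Therefore
\[
\sum_l\|(\partial_lJ)v\|^2\le4\sum_l\Big\|\sum_iO_{il}(a_i^Tv)\hat a_iz_i^T\Big\|_F^2\le\frac4{h^2}\,v^TJv .
\]
The block-diagonal matrix $Y=H\oplus hJ$ thus satisfies $\|\sum_i(\partial_iY)^2\|\le4\|Y\|/h$ and $\|\E Y\|\le2$. Let $q=\lceil20L\rceil$ and $\sigma=(\E\|Y-\E Y\|^{2q})^{1/2q}$. Lemma~\ref{lem:tools}(a) gives $\sigma^2\le32q(2+\sigma)/h$, so $\sigma\le C\sqrt{L/h}$. Since $Y$ is homogeneous quadratic in $g$,
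\[
Y(\operatorname{sign}g)-\E Y=\frac\pi2\,\E[Y(g)-\E Y\mid\operatorname{sign}g].
\]
Jensen's inequality therefore gives the same moment bound for signs.

Take $\cG=\{\|Y-\E Y\|\le\eta\}$, whose probability is controlled by Markov's inequality. On $\cG$ we have $\cD(\Pi)=(1\pm2(\beta+\eta))J$ and $\|J-\cD(U)\|\le\eta/h$. This proves \eqref{eq:fluct}.

For \eqref{eq:mean}, fix $v\in\R^M$ and put $u=T^{1/2}Pv$ and $z=Z^TPv=\sum_ig_iu_i\hat a_i$. Then $\E\|z\|^2=\|u\|^2=v^TUv$ and $\E\|z\|^4\le3\|u\|^4$. On $\cG$,
\[
v^T\Pi v=z^TH^{-1}z=z^T(2I-H)z\pm2(\beta+\eta)^2\|z\|^2 .
\]
In the Gaussian case, Wick's formula gives
\[
\E\,z^T(H-\E H)z=\sum_{i,l}O_{il}u_iu_l\big(1+\langle\hat a_i\hat a_i^T,\hat a_l\hat a_l^T\rangle\big)\in\big[0,\,2\|u\|^2/h\big].
\]
For signs the terms $i=l$ are absent, and their sum lies in the same interval. In both cases $\E z^T(2I-H)z=(1\pm(\beta+2/h))\|u\|^2$. By H\"older's inequality, $\cG^c$ contributes at most $Ce^{-10L}\|u\|^2\le C\|u\|^2/h$ to this expectation and to $\E v^T\Pi v$. This proves \eqref{eq:mean}.
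\end{proof}

Let $[W^{-1}]_k=(I_p\otimes e_k)^TW^{-1}(I_p\otimes e_k)$ be the diagonal block of $W^{-1}$ that belongs to pixel $k$.

\begin{theorem}\label{thm:uniq}
Suppose that $n<\gamma$ and $\kappa\ge C_0L^2$. In the BIG scheme there is an event $\cE$, determined by the codes and sensing matrices, with $\mathbb P(\cE)\ge1-e^{-30L}$, on which $\hat D$ is unique and
\[
[W^{-1}]_k=(1\pm C\epsilon)S\qquad(k=1,\dots,n).
\]
The same holds when the $\Phi_j$ have independent uniform entries $\pm1/\sqrt m$.
\end{theorem}

\begin{proof}
Let $Z_k$ have rows $\phi_{ik}a_i^T$. Up to a permutation of coordinates, $W$ is the Gram matrix of $[Z_1\cdots Z_n]$. We reveal one pixel at a time, and write $\E_k$ for the expectation given all $\phi_{il}$ with $l\le k$.

For a subspace $K\subset\R^M$ with basis matrix $V$, and for $\rho\succ0$, let $\cP(K,\rho)=V(V^T\rho V)^{-1}V^T$. Equivalently,
\begin{equation}\label{eq:var}
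v^T\cP(K,\rho)v=\min_{u\in K^\perp}(v-u)^T\rho^{-1}(v-u).
\end{equation}
Let $K_0=\R^M$ and $K_k=K_{k-1}\cap\ker Z_k^T$. Put $\rho_k=I+(n-k)T$ and $\kappa_k=\kappa+n-k$, so that $T\preceq\rho_k/\kappa_k$. Define
\[
P_k=\cP(K_{k-1},\rho_k),\quad P_k^+=\cP(K_k,\rho_k),\quad U_k=P_kTP_k,\quad H_k=Z_k^TP_kZ_k .
\]
Then $P_0^+=\diag(\pi_i)$, $0\preceq P_k^+\preceq P_k\preceq I$, and $P_n$ is the orthogonal projection onto $K_{n-1}$.

Choose a basis $V$ of $K_{k-1}$ with $V^T\rho_kV=I$. Then $P_k=VV^T$ and $P_{k-1}^+=V(I+V^TTV)^{-1}V^T$, with $V^TTV\preceq I/\kappa_k$. Hence
\begin{equation}\label{eq:gain}
(1-1/\kappa_k)U_k\preceq P_k-P_{k-1}^+\preceq U_k\preceq P_k/\kappa_k,\qquad P_k\preceq2P_{k-1}^+ .
\end{equation}
Projecting orthogonally in the same coordinates gives
\begin{equation}\label{eq:loss}
P_k^+=P_k-P_kZ_kH_k^{-1}Z_k^TP_k
\end{equation}
whenever $H_k$ is invertible. By \eqref{eq:mean}, the decrease in \eqref{eq:loss} nearly cancels the increase in \eqref{eq:gain} on average. We now bound the accumulated error.

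Put $\beta_k=\|\cD(P_k)-I\|$ and $\Lambda=C_1L^2$, where $C_1\ge1$ is chosen below and $C_0\ge4C_1$. Let $\cB_0$ be the sure event, and define recursively
\[
\cA_k=\cB_{k-1}\cap\{\beta_k\le\Lambda/\kappa_k\},\qquad \cB_k=\cA_k\cap\cG_k .
\]
Here $\cG_k$, $\Pi_k$ and $\theta_k$ come from Lemma~\ref{lem:step}, applied on $\cA_k$ conditionally on the past, with $P=P_k$ and $h=\kappa_k$. On $\cA_k$ let
\[
\Gamma_k=P_k-P_{k-1}^+-\E_{k-1}\Pi_k,\qquad \Xi_k=\E_{k-1}\Pi_k-\Pi_k,
\]
and let both vanish elsewhere. The $\Xi_k$ are martingale differences. By \eqref{eq:mean}, \eqref{eq:gain} and \eqref{eq:loss},
\begin{align}
P_k^+-P_{k-1}^+&=\Gamma_k+\Xi_k&&\text{on }\cB_k,\label{eq:dec}\\
\pm\Gamma_k&\preceq(\theta_k+1/\kappa_k)P_k/\kappa_k\preceq C\Lambda\kappa_k^{-2}P_k&&\text{on }\cA_k.\label{eq:drift}
\end{align}
The first inequality in \eqref{eq:drift}, and \eqref{eq:fluct}, give
\[
\|\cD(\Gamma_k)\|\le\frac{\beta_k}{\kappa_k}+\frac{C\Lambda^2}{\kappa_k^3}+\frac{CL}{\kappa_k^2},\qquad
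\|\cD(\Xi_k)\|\le\frac{C\Lambda}{\kappa_k^2}+\frac{C\sqrt L}{\kappa_k^{3/2}} .
\]
By Lemma~\ref{lem:tools}(b), except with probability $2npe^{-40L}$,
\begin{equation}\label{eq:azuma}
\Big\|\sum_{l<k}\cD(\Xi_l)\Big\|\le C\Big(\frac{\Lambda\sqrt L}{\kappa_k^{3/2}}+\frac L{\kappa_k}\Big)\qquad\text{for all }k\le n .
\end{equation}

Suppose that \eqref{eq:azuma} and $\cB_{k-1}$ hold. Then $\|\cD(P_{k-1}^+)\|\le5/4$, so $\|\cD(P_k-P_{k-1}^+)\|\le3/\kappa_k$ by \eqref{eq:gain}. Summing \eqref{eq:dec} and using $\cD(P_0^+)=I$, we obtain
\[
\beta_k\le f_k+s_{k-1},\qquad s_k=\sum_{l\le k}\frac{\beta_l}{\kappa_l},\qquad
f_k=C\Big(\frac L{\kappa_k}+\frac{\Lambda\sqrt L}{\kappa_k^{3/2}}+\frac{\Lambda^2}{\kappa_k^2}\Big).
\]
The same inequality holds at every earlier index $l$. Since $\kappa_{l-1}=\kappa_l+1$, it gives $\kappa_ls_l\le\kappa_{l-1}s_{l-1}+f_l$. Using $\sum_{l<k}1/\kappa_l\le L$, we find
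\[
\kappa_k\beta_k\le\kappa_kf_k+\sum_{l<k}f_l\le C_2\Big(L^2+\Lambda\sqrt{L/\kappa}+\Lambda^2/\kappa\Big),
\]
with $C_2\ge1$ independent of $C_1$. Choose $C_1=3C_2$ and then $C_0$ large. The right side is then at most $\Lambda$, so $\cA_k$ holds. It follows that
\[
\mathbb P(\cB_n^c)\le(2np+n)e^{-40L}\le e^{-39L}.
\]

On $\cB_n$ every $H_k$ is invertible. Since $P_kZ_l=0$ for $l<k$, the matrix $[Z_1\cdots Z_n]$ has full column rank. By the Schur complement formula, $[W^{-1}]_n=H_n^{-1}=(1\pm C\epsilon)I$. Repeat the argument with each pixel placed last, and let $\cE$ be the intersection of the $n$ resulting events.
\end{proof}

A logarithmic margin is necessary for this conclusion. Suppose that each coordinate vector of $\R^p$ occurs $n+\kappa$ times among the $a_i$, and no other vector occurs. In the BIG scheme, $[W^{-1}]_k$ is then diagonal with $p$ independent entries distributed as $1/\chi^2_{\kappa+1}$. For all of them to lie within a factor two of $1/\kappa$ with high probability, $\kappa$ must be at least of order $\log p$.

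\subsection{Accuracy}
Throughout this subsection we assume the BIG scheme, $n<\gamma$ and $\kappa\ge C_0L^2$. The update turns out to fluctuate around the weighted least-squares dictionary $\bar D$, where
\[
\bar D=\arg\min_D\sum_i\pi_i\|x_{j(i)}-Da_i\|^2,\qquad r_i=x_{j(i)}-\bar Da_i,\qquad F=\sum_i\pi_i\|r_i\|^2 .
\]
Its variance is expressed through the solution $w\in\R^M$ of
\begin{equation}\label{eq:w}
w_i=\pi_i^2\|r_i\|^2+\sum_l\cK_{il}w_l,\qquad \cK_{il}=n\pi_i^2(a_i^TSa_l)^2 .
\end{equation}
By \eqref{eq:S}, $\sum_i\cK_{il}/\pi_i=nt_l=1/\pi_l-1$. The nonnegative matrix $\cK$ therefore has spectral radius below one. So $w$ is unique and $w_i\ge\pi_i^2\|r_i\|^2$. Dividing \eqref{eq:w} by $\pi_i$ and summing gives $\sum_iw_i=F$. Let $F_k$ and $w^k$ be defined in the same way with $r_{ik}^2$ in place of $\|r_i\|^2$. Then $F=\sum_kF_k$ and $w=\sum_kw^k$.

We keep the notation of the preceding proof and add
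\begin{gather*}
\chi_k=(\phi_{ik}r_{ik})_{i\le M},\qquad \xi_k=\chi_1+\dots+\chi_k,\qquad \zeta_k=Z_k^TP_k\chi_k,\\
b_k(P)=\sum_iP_{ii}r_{ik}a_i,\qquad F_k(P)=\sum_iP_{ii}r_{ik}^2 .
\end{gather*}
Thus $F_k(P_0^+)=F_k$ and $\E_{k-1}\zeta_k=b_k(P_k)$. The normal equations for $\bar D$ say that $b_k(P_0^+)=0$. Put $\zeta_k^\circ=\zeta_k-b_k(P_k)$. For $0\preceq\Omega\preceq I$ and $c_i=a_i^T\Omega a_i\le t_i$, Wick's formula gives
\begin{equation}\label{eq:zeta}
\E_{k-1}(\zeta_k^\circ)^T\Omega\zeta_k^\circ=\sum_{i,l}(P_k)_{il}^2\big(c_ir_{lk}^2+r_{ik}r_{lk}\,a_i^T\Omega a_l\big)\le2F_k(U_k)\le\frac{2F_k(P_k)}\kappa .
\end{equation}
Here we used $2|r_{ik}r_{lk}a_i^T\Omega a_l|\le c_ir_{lk}^2+c_lr_{ik}^2$.

\begin{lemma}\label{lem:prop}
For $1\le k\le n$,
\begin{align}
\E P_k&=(1\pm C\epsilon^2)\diag(\pi_i),\label{eq:a}\\
\E[\|b_k(P_k)\|^2;\cA_k]&\le C\epsilon^2\min(1,n/\kappa)\,F_k,\label{eq:b}\\
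\E\,\xi_{n-1}^TP_n\xi_{n-1}&=F-F_n\pm C\epsilon^2F .\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
The two sides of \eqref{eq:dec} always have norm at most one, and they agree outside an event of probability $M^{-39}$. By \eqref{eq:gain}, \eqref{eq:drift} and Cauchy--Schwarz, every random vector $v$ determined by the first $k-1$ pixels satisfies
\begin{equation}\label{eq:one}
|\E v^T(P_k^+-P_{k-1}^+)v|\le C\Lambda\kappa_k^{-2}\,\E v^TP_{k-1}^+v+2M^{-19}(\E\|v\|^4)^{1/2}.
\end{equation}
Put $\omega=\sum_{l=1}^n\kappa_l^{-2}\le(2/\kappa)\min(1,n/\kappa)$, so that $\Lambda\omega\le C\epsilon^2$. Iterate \eqref{eq:one} for deterministic $v$, and use $P_0^+\succeq I/M$ and \eqref{eq:gain}. This gives \eqref{eq:a}.

If $\pm Y\preceq P$, then $\|b_k(Y)\|^2\le\|\cD(P)\|F_k(P)$ by Cauchy--Schwarz. We apply this, together with \eqref{eq:a}, to the terms of the identity
\[
b_k(P_k)=b_k(P_k-P_{k-1}^+)+\sum_{l<k}b_k(\Gamma_l)+\sum_{l<k}b_k(\Xi_l),
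\]
which holds on $\cA_k$. By \eqref{eq:gain} and \eqref{eq:drift}, the first two terms have mean squares on $\cA_k$ at most $CF_k/\kappa^2$ and $C\Lambda^2\omega^2F_k$. The summands of the last term are orthogonal. By \eqref{eq:fluct} and \eqref{eq:mean},
\[
\E\|b_k(\Xi_l)\|^2\le\E[\|b_k(\Pi_l)\|^2;\cA_l]\le\frac C{\kappa_l}\E[F_k(\Pi_l);\cA_l]\le\frac{CF_k}{\kappa_l^2}.
\]
The total is at most $C(\omega+\Lambda^2\omega^2)F_k$, which proves \eqref{eq:b}.

Changing the sign of $(\phi_{ik})_{i\le M}$ fixes $P_k^+$ and reverses $\chi_k$. Hence
\begin{equation}\label{eq:split}
\E\xi_k^TP_k^+\xi_k=\E\xi_{k-1}^TP_k^+\xi_{k-1}+\E\chi_k^TP_k^+\chi_k .
\end{equation}
Both $(\E\|\xi_k\|^4)^{1/2}$ and $(\E\|\chi_k\|^4)^{1/2}$ are at most $2\sum_i\|r_i\|^2\le2MF$. By \eqref{eq:a}, $\E\chi_k^TP_k\chi_k=(1\pm C\epsilon^2)F_k$. The nonnegative quantity $\chi_k^T(P_k-P_k^+)\chi_k$ is at most $2\|\zeta_k\|^2$ on $\cB_k$, and at most $\|\chi_k\|^2$ elsewhere. By \eqref{eq:zeta} and \eqref{eq:b}, its mean is at most $C\epsilon^2F_k+CM^{-18}F$. Insert these estimates and \eqref{eq:one}, with $v=\xi_{k-1}$, into \eqref{eq:split}. Iterating to $k=n-1$ and applying \eqref{eq:gain} proves \eqref{eq:c}.
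\end{proof}

Equation \eqref{eq:c} gives the total residual after $n-1$ pixels. We find its distribution over the measurements by the standard device of differentiating with respect to weights.

\begin{lemma}\label{lem:res}
For every $c\in[0,1]^M$,
\[
\E\sum_ic_i(P_n\xi_{n-1})_i^2=\sum_ic_i(w_i-w_i^n)\pm C\epsilon F .
\]
\end{lemma}

\begin{proof}
The two sums do not involve the last pixel of the image, so we may set that pixel to zero. Then $F_n=0$ and $w^n=0$. For $0\le s\le1$ put
\[
f(s)=\E\,\xi_{n-1}^T\cP(K_{n-1},I+s\diag(c_i))\,\xi_{n-1}.
\]
The quantity sought is $-f'(0)$. Diagonalizing the compression of $\diag(c_i)$ to $K_{n-1}$ shows that $f(s)=\int_{[0,1]}(1+sx)^{-1}d\mu(x)$ for a positive measure $\mu$. Thus
\begin{equation}\label{eq:quot}
\Big|\frac{f(s)-f(0)}s-\frac{f(s')-f(0)}{s'}\Big|\le sf(0)\qquad(0<s'\le s\le1).
\end{equation}

By \eqref{eq:var}, $f(s)$ is the left side of \eqref{eq:c} for the data $(a_i,x_{j(i)})/\sqrt{1+sc_i}$, viewed as $M$ blocks with one measurement each. The minimum in \eqref{eq:var} does not depend on which dictionary is subtracted to form the residuals. These data have the same strength. Their solution $S_s$ of \eqref{eq:S} satisfies $S\preceq S_s\preceq2S$ by \eqref{eq:comp}, so their margin is at least $\kappa/2$. After doubling $C_0$, \eqref{eq:c} gives $f(s)=(1\pm C\epsilon^2)\bar f(s)$, where
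\[
\bar f(s)=\min_D\sum_i\frac{\|x_{j(i)}-Da_i\|^2}{v_i(s)}\le F,\qquad v_i(s)=1+sc_i+na_i^TS_sa_i .
\]
Substitute $S_s=(\sum_la_la_l^T/v_l)^{-1}$ in the equation for $v$. At $s=0$, the Jacobian of its right side with respect to $v$ is $\cK^T$. The implicit function theorem gives $v'(0)=(I-\cK^T)^{-1}c$, and therefore
\[
-\bar f'(0)=\sum_i\pi_i^2\|r_i\|^2v_i'(0)=\sum_ic_iw_i .
\]

The function $\bar f$ also satisfies \eqref{eq:quot}. To see this, repeat each triple $(a_i,x_{j(i)},c_i)$ $q$ times, pad the blocks with zeros to length $qn$, and draw independent measurements. This multiplies $\bar f$ and $\kappa$ by $q$, while $L$ need only increase by $\log q$. The corresponding functions $f_q$ satisfy \eqref{eq:quot}, and $f_q/q\to\bar f$ pointwise by \eqref{eq:c}.

Letting $s'\to0$ in \eqref{eq:quot} for both functions yields $|f'(0)-\bar f'(0)|\le C(s+\epsilon^2/s)F$. Take $s=\epsilon$.
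\end{proof}

We can now prove the main result. The choice $\Omega=I$ gives the distance studied in \cite{AR}. The choice $\Omega=AA^T$ gives the excess misfit $\|X-\hat DA\|_F^2-\|R\|_F^2$.

\begin{theorem}\label{thm:acc}
In the BIG scheme, suppose that $n<\gamma$ and $\kappa\ge C_0L^2$, and let $\cE$ be the event of Theorem~\ref{thm:uniq}. For every image and every $\Omega\succeq0$,
\[
\E\big[\|\hat D-D^*\|_\Omega^2\,\big|\,\cE\big]=\mathsf b+\mathsf v\pm\frac{CL}{\sqrt\kappa}(\mathsf b+\bar{\mathsf v}),
\]
where
\[
\mathsf b=\|\bar D-D^*\|_\Omega^2,\qquad
\mathsf v=(n+1)\sum_iw_i\,a_i^TS\Omega Sa_i\ \le\ \bar{\mathsf v}=(n+1)\|S^{1/2}\Omega S^{1/2}\|\frac F\kappa .
\]
The same holds with any deterministic dictionary in place of $D^*$.
\end{theorem}

\begin{proof}
Our change of coordinates replaces $\Omega$ by $S^{1/2}\Omega S^{1/2}$, which we scale to have norm one. Then $c_i=a_i^T\Omega a_i\le1/\kappa$, and $\mathsf v\le\bar{\mathsf v}$ follows from $\sum_iw_i=F$.

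The rows $\Delta_k^T$ of $\hat D-\bar D$ minimize $\|\xi_n-\sum_kZ_k\Delta_k\|^2$. Eliminating the first $n-1$ of them gives, on $\cE$,
\[
\Delta_n=H_n^{-1}\big(\tilde\Delta_n+b_n(P_n)\big),\qquad \tilde\Delta_n=Z_n^TP_n\xi_{n-1}+\zeta_n^\circ .
\]
The vector $\tilde\Delta_n$ has mean zero, and $\E\|\tilde\Delta_n\|^2\le CF/\kappa$ by \eqref{eq:zeta}, \eqref{eq:a} and \eqref{eq:c}. Given the past, it is a Gaussian polynomial of degree two with mean square at most $(\|\xi_{n-1}\|^2+2MF)/\kappa$. Equivalence of moments for such polynomials gives $(\E\|\tilde\Delta_n\|^4)^{1/2}\le CMF/\kappa$. Hence $\E[\|\tilde\Delta_n\|^2;\cE^c]\le C\epsilon^2F/\kappa$. Since $H_n^{-1}=(1\pm C\epsilon)I$ on $\cE$, \eqref{eq:b} now yields
\[
\E\|\Delta_n1_{\cE}-\tilde\Delta_n\|^2\le C\epsilon^2(F+nF_n)/\kappa .
\]
Place each pixel last in turn. We obtain a mean-zero matrix $\tilde\Delta$ with
\[
\E\|(\hat D-\bar D)1_{\cE}-\tilde\Delta\|_F^2\le C\epsilon^2\bar{\mathsf v},\qquad \E\|\tilde\Delta\|_F^2\le C\bar{\mathsf v}.
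\]
As $\mathbb P(\cE^c)\le\epsilon^2$, the triangle inequality in mean square gives
\[
\E\big[\|\hat D-D^*\|_\Omega^2\,\big|\,\cE\big]=\mathsf b+\E\|\tilde\Delta\|_\Omega^2\pm C\epsilon(\mathsf b+\bar{\mathsf v}).
\]

It remains to compute $\E\|\tilde\Delta\|_\Omega^2$. The two terms of $\tilde\Delta_n$ are odd and even in $(\phi_{in})_{i\le M}$, so they are uncorrelated. The first contributes $\E\sum_ic_i(P_n\xi_{n-1})_i^2$. By Lemma~\ref{lem:res}, applied to $\kappa c$, these contributions sum over the pixels to
\[
(n-1)\sum_ic_iw_i\pm C\epsilon\bar{\mathsf v}.
\]

We claim that the second terms sum to $2\sum_ic_iw_i\pm C\epsilon\bar{\mathsf v}$. If $\epsilon n\ge1$, this holds because their sum and $2\sum_ic_iw_i$ both lie in $[0,CF/\kappa]$. Otherwise $n/\kappa\le\epsilon$, so $\pi_i\ge1-\epsilon$. Since $P_n$ is an orthogonal projection, $\sum_{i\ne l}(P_n)_{il}^2\le1-(P_n)_{ll}$. For $k=n$, the double sum in \eqref{eq:zeta} is therefore
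\[
2\sum_ic_ir_{in}^2\pm6F_n(I-P_n)/\kappa ,
\]
and $\E F_n(I-P_n)\le C\epsilon F_n$ by \eqref{eq:a}. Finally, $w_i\ge\pi_i^2\|r_i\|^2$ and $\sum_iw_i=F$ imply $\sum_i\big|w_i-\|r_i\|^2\big|\le C\epsilon F$. Summing over the pixels proves the claim and the theorem.
\end{proof}

The error term is relative whenever $\mathsf b+\mathsf v$ is at least of the order of $\bar{\mathsf v}$. The next statement needs no fixed-point equation.

\begin{corollary}\label{cor:lev}
If $m/\ell\ge n+C_0L^2$, then for every image
\begin{equation}\label{eq:lev}
\E\big[\|(\hat D-D^*)A\|_F^2\,\big|\,\cE\big]\le\frac{3\tau}{(1-\tau)^2}\|R\|_F^2,\qquad
\E\big[\|\hat D-D^*\|_F^2\,\big|\,\cE\big]\le\frac{6\tau}{(1-\tau)^2}\,\frac{\psi(D^*)}{\lambda_{\min}(\bar Q)} .
\end{equation}
If the codes are also balanced, then $\kappa=mN/p-n$ and
\[
\E\big[\|(\hat D-D^*)A\|_F^2\,\big|\,\cE\big]=(1\pm C\epsilon)\frac{(n+1)p}{mN-np}\|R\|_F^2 .
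\]
\end{corollary}

\begin{proof}
Take $\Omega=AA^T$. Lemma~\ref{lem:S} and $F\le m\|R\|_F^2$ give $\bar{\mathsf v}\le2\tau(1-\tau)^{-2}\|R\|_F^2$. Let $B=(\bar D-D^*)A$, and let $\Theta$ be the $N\times N$ diagonal matrix of block weights $\pi_i\in[1-\tau,1]$. The normal equations for $\bar D$ and $D^*$ give $\langle B\Theta,B\rangle=\langle R\Theta,B\rangle$ and $\langle R,B\rangle=0$. Hence
\[
(1-\tau)\|B\|_F^2\le\big\langle R(\Theta-(1-\tau/2)I),B\big\rangle\le\frac\tau2\|R\|_F\|B\|_F .
\]
So $\mathsf b\le\frac14\tau^2(1-\tau)^{-2}\|R\|_F^2$. This proves the first bound in \eqref{eq:lev}, and $\|R\|_F^2\le2\psi(D^*)$ gives the second. For balanced codes every $\pi_i$ equals $1-\tau$. Then $\bar D=D^*$, $F=m(1-\tau)\|R\|_F^2$, and $\mathsf v=\bar{\mathsf v}=(n+1)\|R\|_F^2/\kappa$.
\end{proof}

The second bound in \eqref{eq:lev} has the form of \eqref{eq:old}, with an explicit factor and with the complete-data Hessian in place of $\mu_1$. The assumption $\lambda_{\min}(Q)\ge\mu_1$ of \cite{AR} cannot hold almost surely, so it too restricts to an event. On that event $\mu_1\|\hat D-D^*\|_F^2\le\sum_j\|\Phi_j(x_j-D^*\alpha_j)\|^2$. By Cauchy--Schwarz, the expectation over it exceeds our bound by at most $4e^{-15L}\psi(D^*)/\mu_1$.

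No conditioning is needed if both dictionaries are projected onto a Frobenius ball of radius $c$. The projection is nonexpansive, so the unconditional mean squared distance exceeds the second bound in \eqref{eq:lev} by at most $4c^2e^{-30L}$.

\subsection{Optimality}
When $m+L\ll n$, the leading term of \eqref{eq:intro} cannot be improved by any other use of the measurements.

\begin{theorem}\label{thm:opt}
In the BIG scheme, let the codes be balanced and $mN/p\ge n+C_0L^2$. Let $\tilde D$ be any estimator based on the codes, sensing matrices and measurements. If $\E[\|(\tilde D-D^*)A\|_F^2\mid\cE]\le\varrho\|R\|_F^2$ for every image, then
\[
\varrho\ge\Big(1-C\epsilon-C\sqrt{\frac{m+L}n}\Big)\frac{np}{mN-np}.
\]
\end{theorem}

\begin{proof}
We may assume that $(m+L)/n$ is small. Draw $X=D_0A+G$ independently of the sensing matrices, where $D_0$ and $G$ have independent centered Gaussian entries of variances $s^2$ and $1$. Then $\E\|R\|_F^2\le nN$ and $\E\|(D^*-D_0)A\|_F^2=np$. The posterior covariance of the vectorized $D_0$ is $(Q'+s^{-2}I)^{-1}$, where
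\[
Q'=\sum_j\alpha_j\alpha_j^T\otimes\Phi_j^T(\Phi_j\Phi_j^T)^{-1}\Phi_j .
\]
The posterior mean minimizes quadratic risk, and $\cE$ is independent of $D_0$ and $G$. The triangle inequality and the limit $s\to\infty$ give
\[
\sqrt{\varrho nN}+\sqrt{np}\ge\big(\E[\Tr(\bar QQ'^{-1})\mid\cE]\big)^{1/2}.
\]
A standard Gaussian $m\times n$ matrix has smallest singular value below $\sqrt n-\sqrt m-t$ with probability at most $e^{-t^2/2}$ \cite{DS}. Put $n'=(\sqrt n-\sqrt m-2\sqrt L)^2$. Except with probability $Ne^{-2L}\le\epsilon$, we thus have $Q'\preceq W/n'$. On $\cE$, Theorem~\ref{thm:uniq} and Lemma~\ref{lem:S} give $\Tr(\bar QW^{-1})\ge(1-C\epsilon)npN/(mN-np)$. Since $p/N\le mp/(mN-np)$, we conclude that
\[
\sqrt\varrho\ge\sqrt{\frac p{mN-np}}\Big(\sqrt{(1-C\epsilon)n'}-\sqrt m\Big).
\]
Squaring proves the theorem.
\end{proof}

\section{The Weighted Update Algorithm}\label{sec:alg}

A few codes of large leverage can make $\kappa$ small even when $\gamma$ is far above $n$. Reweighting the blocks removes this obstacle. Choose $h$ with $C_0L^2\le h<\gamma-n$ and proceed as follows.
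\begin{enumerate}
\item Compute $S'=S(n+h)$ as the limit of the iterates of $\Psi$, with $\nu=n+h$, started at zero.
\item Set $\omega_j=1/(1+h\,\alpha_j^TS'\alpha_j)$.
\item Minimize $\sum_j\omega_j\|y_j-\Phi_jD\alpha_j\|^2$ over $D$.
\end{enumerate}
The iterates in the first step increase and are bounded by $S'$, so they converge to it. The last step is the ordinary update for the data $\sqrt{\omega_j}\,(x_j,\alpha_j)$.

\begin{corollary}\label{cor:all}
The rescaled codes have solution $S'$ of \eqref{eq:S} at $\nu=n$, and margin at least $h$. Theorems~\ref{thm:uniq} and~\ref{thm:acc} therefore apply to the weighted update for every code matrix with $\gamma>n+C_0L^2$. Moreover, the unweighted Hessian satisfies $[W^{-1}]_k\preceq(1+CL/\sqrt h)S'$ for all $k$, with probability at least $1-e^{-30L}$.
\end{corollary}

\begin{proof}
With $t=\alpha_j^TS'\alpha_j$ we have $\omega_j/(1+n\omega_jt)=1/(1+(n+h)t)$ and $\omega_jt<1/h$. This gives the solution and the margin. The last claim follows from Theorem~\ref{thm:uniq} because $\omega_j\le1$.
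\end{proof}

By Lemma~\ref{lem:thr}, no choice of weights gives a unique update when $\gamma<n$.

\section{Conclusion}\label{sec:end}
We have replaced the accuracy bound of \cite{AR} by a formula for the error of the dictionary update. After reweighting, it applies to arbitrary codes within $O(\log^2(mN))$ of their exact uniqueness threshold. For balanced codes and strong compression, its leading term is optimal among all estimators. The absolute constants were not optimized, and two questions remain.

\begin{itemize}
\item \textit{The last logarithm:} Theorem~\ref{thm:uniq} needs a margin of order $\log p$ in general, and we prove it for a margin of order $\log^2(mN)$. We also do not know whether the conditioning in Theorem~\ref{thm:acc} can be dropped at this margin without projecting the dictionary.
\item \textit{Codes computed from the measurements:} Our results apply conditionally when the codes come from other, independent measurements. Reusing one set of measurements for coding and updating over many iterations is not covered here or in \cite{AR}.
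\end{itemize}

\begin{thebibliography}{99}
\bibitem{GE} S.~Gleichman and Y.~C. Eldar, ``Blind compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{AR} M.~Aghagolzadeh and H.~Radha, ``Dictionary and image recovery from incomplete and random measurements,'' arXiv:1508.00278, 2015.
\bibitem{AR2} M.~Aghagolzadeh and H.~Radha, ``New guarantees for blind compressed sensing,'' arXiv:1508.01842, 2015.
\bibitem{SDR} R.~S. Srinivasa, M.~A. Davenport, and J.~Romberg, ``Localized sketching for matrix multiplication and ridge regression,'' arXiv:2003.09097, 2020.
\bibitem{BP} B.~Bartan and M.~Pilanci, ``Distributed sketching methods for privacy preserving regression,'' arXiv:2002.06538, 2020.
\bibitem{EW} E.~N. Epperly and R.~J. Webber, ``Sharp analysis of sketched least squares and randomized low-rank approximation,'' arXiv:2605.19096, 2026.
\bibitem{BBH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol.~234, 2023.
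\bibitem{BKNPW} A.~S. Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti, and R.~Wang, ``Matrix concentration and equivalent operators on Fock spaces,'' arXiv:2610.01982, 2026.
\bibitem{WCDS} S.~Wagner, R.~Couillet, M.~Debbah, and D.~Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{LC} C.~Louart and R.~Couillet, ``Spectral properties of sample covariance matrices arising from random matrices with independent non identically distributed columns,'' arXiv:2109.02644, 2021.
\bibitem{SW} P.~von Soosten and S.~Warzel, ``Random characteristics for Wigner matrices,'' \emph{Electron. Commun. Probab.}, vol.~24, 2019.
\bibitem{CM} C.~Cheng and A.~Montanari, ``Dimension free ridge regression,'' arXiv:2210.08571, 2022.
\bibitem{KT} J.~T. Kent and D.~E. Tyler, ``Redescending M-estimates of multivariate location and scatter,'' \emph{Ann. Statist.}, vol.~19, 1991.
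\bibitem{Wh} W.~Whiteley, ``The union of matroids and the rigidity of frameworks,'' \emph{SIAM J. Discrete Math.}, vol.~1, 1988.
\bibitem{Ed} J.~Edmonds, ``Lehman's switching game and a theorem of Tutte and Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards}, vol.~69B, 1965.
\bibitem{HT} D.~Huang and J.~A. Tropp, ``Nonlinear matrix concentration via semigroup methods,'' \emph{Electron. J. Probab.}, vol.~26, 2021; arXiv:2006.16562.
\bibitem{Tr} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\end{thebibliography}

\end{document}
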